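\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1_\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Speed limits for observers of compressible\\ Navier-Stokes flow near rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a viscous fluid with pressure $\rho^\gamma$, $\gamma>1$, on the $n$-dimensional torus, close to rest and with known mean density $\rho_0$. For the linearized system, Apte, Auroux and Ramaswamy built convolution observers which recover finitely many Fourier modes of the state from the velocity at any exponential rate. We show that the nonlinear system has a finite limit $2\omega_0$, where $\omega_0=\gamma\rho_0^\gamma/(\lambda+2\mu)$ and $\lambda,\mu$ are the viscosities. Here a rate must hold uniformly over small smooth data, and past measurement errors must be forgotten at the same rate. For $n\ge2$, no estimator which sees the velocity through a smoothing operator recovers even one nonzero density mode at a rate above $2\omega_0$. For $n=1$ we prove this for finitely many observed modes and for density modes above an explicit frequency. The constant is sharp: in every dimension, the convolution observers reach any smaller rate on any finite set of modes of the nonlinear system. If a ball is left unobserved, the rate for a density mode is at most the larger of $\omega_0$ and its free linear decay rate, and every rate below $\omega_0$ is reached.
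\end{abstract}

\noindent\textbf{Key words.} Data assimilation; Observer; Compressible Navier-Stokes equation; Optimal decay rate

\noindent\textbf{AMS subject classifications.} 93C20; 93B53; 35Q30

\section{Introduction}\label{sec-intro}

An observer reconstructs the state of a dynamical system from incomplete measurements, by running a copy of the model with a correction driven by the data. Its rate of convergence decides how long one must measure before a forecast can start. For fluids, the correction is often designed on a linearized model, one Fourier mode at a time, and then used on the nonlinear equations.

Apte, Auroux and Ramaswamy \cite{AAR} carried out such a design for the compressible Navier-Stokes equations on a torus. Given any $d$ and $K$, they construct convolution kernels for which the Fourier modes of the linearized error up to frequency $K$ decay at rate $d$. Only the same modes of the velocity are measured. They note that the uncorrected modes decay at a rate which tends to
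\[
\omega_0=\frac{\gamma\rho_0^\gamma}{\lambda+2\mu}
\]
at high frequency. Their one-dimensional simulations suggest that the observer behaves similarly for the nonlinear system, and also when the velocity is measured on a subdomain.

The aim of this paper is to find how far their theorem extends in these two directions. We work with small smooth solutions of known mass. An estimator may be any function of the past data. We say that it has rate $d$ if it forgets both the initial uncertainty and past measurement errors at rate $d$, uniformly over small solutions (definition~\ref{def-rate}). In this sense, \cite{AAR} gives every rate for the linearized system.

Our main result, theorem~\ref{thm-main}, is that for the nonlinear system in dimension $n\ge2$, no estimator of a nonzero density mode has a rate above $2\omega_0$ when the velocity is seen through a smoothing operator. This covers any finite number of Fourier modes and any smooth convolution kernel. Making the data smaller or smoother does not help. Theorem~\ref{thm-attain} shows that the constant is sharp, since the observer of \cite{AAR}, with enough modes, reaches every rate below $2\omega_0$ on any given finite set of modes. So that observer is optimal among all estimators using finitely many velocity modes, although the rate it delivers is finite.

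There are three complements. For stable convolution observers with finitely many modes, the limit holds in every dimension and with exact data (theorem~\ref{thm-exact}). In dimension one it holds for all estimators using finitely many velocity modes, if the estimated mode is above an explicit frequency (theorem~\ref{thm-1d}). Finally, if a ball is unobserved, the rate for a density mode is at most the larger of $\omega_0$ and its free decay rate, even for the linearized system (theorem~\ref{thm-part}).

The reason for the main result is the following. Fine oscillations of the density decay like $e^{-\omega_0t}$ and escape the measurements. Their products decay like $e^{-2\omega_0t}$ and act on the large scales, through the mean pressure and through a mean mass flux similar to a Stokes drift. The flux depends on the direction of the oscillations. With two directions we can prescribe both effects, and so sustain a large-scale density perturbation with almost no large-scale velocity.

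There has been recent work on nonlinear observers for compressible flow. Giesselmann, Gugat and Kunkel \cite{GGK} prove exponential convergence for the one-dimensional barotropic Euler equations when one field is measured everywhere, and \cite{CG} treats discretization and measurement errors. For the viscous system, \cite{F,FPS} prove approximate synchronization over a finite time from coarse data on both fields. These papers do not address the best possible rate. The closest obstructions known to us are linear. Chowdhury, Ramaswamy and Raymond \cite{CRR} identified $\omega_0$ as a barrier to stabilizing the whole state of the one-dimensional linearized system. Rosier and Rouchon \cite{RR} used the accumulation of eigenvalues to rule out spectral controllability of the strongly damped wave equation, and our argument for subdomains develops their idea. No linear argument can give the limit $2\omega_0$, because the linearized problem has no limit at all. The effect of density oscillations on the mean pressure is classical \cite{Serre}. We also use the energy method of \cite{MN}, and high-order approximate solutions in the manner of \cite{Grenier}.

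The paper is organized as follows. Section~\ref{sec-model} introduces the model, the observers and the notion of rate. In section~\ref{sec-theory} we prove the main result and its sharpness. Section~\ref{sec-add} deals with dimension one and with subdomains, and section~\ref{sec-concl} lists what remains open.

\section{The compressible fluid and its observers}\label{sec-model}

On $\T^n=\mathbb R^n/\mathbb Z^n$ we consider
\begin{equation}\label{ns}
\rho_t+\nabla\cdot(\rho u)=0,\qquad
\rho[u_t+(u\cdot\nabla)u]=-\nabla\rho^\gamma+\mu\Delta u+(\lambda+\mu)\nabla(\nabla\cdot u),
\end{equation}
with $\mu>0$, $\lambda+2\mu/3\ge0$ and $\gamma>1$. As in \cite{AAR}, the mean density $\rho_0>0$ is known. We set $\rho=\rho_0(1+r)$, $z=(r,u)$, and
\[
c^2=\gamma\rho_0^{\gamma-1},\qquad \nu=\frac{\lambda+2\mu}{\rho_0},\qquad \omega_0=\frac{c^2}{\nu},\qquad
\cL u=\frac{\mu\Delta u+(\lambda+\mu)\nabla(\nabla\cdot u)}{\rho_0}.
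\]
Then \eqref{ns} becomes
\begin{equation}\label{sys}
z_t=Az+N(z),
\end{equation}
where $Az=(-\nabla\cdot u,\ \cL u-c^2\nabla r)$ and
\[
N(z)=\Big(-\nabla\cdot(ru),\ -(u\cdot\nabla)u-c^2\big[(1+r)^{\gamma-2}-1\big]\nabla r-\frac r{1+r}\cL u\Big).
\]

We write $\|\cdot\|_m$ for the norm of $H^m$, and $\cH^m$ for the space of $z\in H^m$ with $\int r=0$. Fix an integer $m_0>n/2+2$. For $m\ge m_0$, the map $N:\cH^{m+2}\to\cH^m$ is analytic near $0$. In its Taylor series $\sum_{j\ge2}N_j$, each $N_j(z)$ is a sum of products of $j$ components of $z$ or of its derivatives. For small $z,z'$ we have
\begin{equation}\label{lip}
\|N(z)-N(z')\|_m\le C\big(\|z\|_{m+2}+\|z'\|_{m+2}\big)\|z-z'\|_{m+2}.
\end{equation}

\subsection{Slow waves}\label{sub-waves}

Let $\Lambda=2\pi\mathbb Z^n$. We write $z=\sum_{\xi\in\Lambda}z_\xi e^{i\xi\cdot x}$, and $\Pi_K$ for the projection on the frequencies $|\xi|\le K$. The operator $A$ acts on $z_\xi$ by a matrix $A_\xi$, and $A_0=0$. For $\xi\ne0$, its eigenvalues are $-\mu|\xi|^2/\rho_0$, with multiplicity $n-1$, and the two roots of
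\begin{equation}\label{disp}
s^2+\nu|\xi|^2(s+\omega_0)=0 .
\end{equation}
Let $s_\xi$ be a root with the largest real part. We call $-\re s_\xi>0$ the \emph{free decay rate} of the mode. The corresponding solution of $z_t=Az$ is
\[
W_\xi=e^{s_\xi t+i\xi\cdot x}\,(1,\ iq_\xi),\qquad q_\xi=s_\xi\frac{\xi}{|\xi|^2}.
\]
For large $|\xi|$, the root $s_\xi$ is real, $W_{-\xi}=\overline{W_\xi}$, and
\begin{equation}\label{slow}
\nu s_\xi=-c^2-|q_\xi|^2,\qquad s_\xi=-\omega_0-\frac{\omega_0^2}{\nu|\xi|^2}+O(|\xi|^{-4}).
\end{equation}
The other root is equivalent to $-\nu|\xi|^2$. The three eigenspaces approach the orthogonal spaces spanned by $(1,0)$, $(0,\xi)$ and $(0,\xi^\perp)$, so the eigenprojections are uniformly bounded for large $|\xi|$. Hence $e^{tA}$ is uniformly bounded on every $\cH^m$, and
\begin{equation}\label{high}
\|e^{tA}(I-\Pi_K)z\|_m\le Ce^{-\omega_0t}\|z\|_m\qquad\text{if $K$ is large enough.}
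\end{equation}

\subsection{Convolution observers}

Suppose that we measure $y=\one u+\eta$, where $\Omega\subset\T^n$ and the error $\eta$ is continuous in time with values in $L^2$. The observer of \cite{AAR} is a solution $(\hat\rho,\hat u)$ of \eqref{ns} with the terms $\rho_0\varphi_\rho*\nabla\cdot(y-\one\hat u)$ and $\rho_0\varphi_u*(y-\one\hat u)$ added to the two right-hand sides. In our variables it reads
\begin{equation}\label{obs}
\hat z_t=A\hat z+N(\hat z)+\big(I+S(\hat z)\big)G(y-\one\hat u),
\end{equation}
where
\[
Gv=(\varphi_\rho*\nabla\cdot v,\ \varphi_u*v),\qquad S(z)=\operatorname{diag}\Big(0,\ -\frac{r}{1+r}I_n\Big).
\]
The linearized error is governed by the operator $Bz=Az-G(\one u)$. We call the kernels \emph{admissible} if they are real trigonometric polynomials and $e^{tB}$ decays exponentially on $\cH^0$.

For $\Omega=\T^n$ and given $b,K>0$, the kernels of \cite[section 3.4]{AAR} have the Fourier coefficients $\varphi_{u,0}=b$ and
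\begin{equation}\label{kern}
\begin{aligned}
\varphi_{u,\xi}&=\max\{0,\ b-\mu|\xi|^2/\rho_0,\ 2b-\nu|\xi|^2\},\\
\varphi_{\rho,\xi}&=\max\Big\{0,\ \frac{(\nu|\xi|^2+\varphi_{u,\xi})^2}{4c^2|\xi|^2}-1\Big\},
\end{aligned}
\qquad 0<|\xi|\le K,
\end{equation}
all the others being zero. The main theorem of \cite{AAR} states that every eigenvalue of $B$ on $\Pi_K\cH^0$ then has real part at most $-b$. This observer uses only $\Pi_Ky$.

\subsection{General estimators and their rates}

Let $\cO$ and $Q$ be bounded linear maps from some $H^l$ to normed spaces. We measure $y=\cO z+\eta$ and want to know $Qz$. An \emph{estimator} is any family of maps $E_t$ which assign to $y|_{[0,t]}$ a guess for $Qz(t)$. It need not be linear, continuous, or given by a differential equation.

\begin{definition}\label{def-rate}
An estimator of $Qz$ from $\cO z$ has \emph{rate} $d>0$ if there are $m\ge m_0$ and $\eps_0,C>0$ such that
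\begin{equation}\label{rate}
\|E_t(y)-Qz(t)\|\le C\Big(e^{-dt}+\sup_{0\le s\le t}e^{-d(t-s)}\|\eta(s)\|\Big),\qquad t\ge0,
\end{equation}
for every solution of \eqref{sys} with $z(0)\in\cH^m$, $\|z(0)\|_m\le\eps_0$, and every continuous $\eta$ with $\sup\|\eta\|\le\eps_0$.
\end{definition}

This is a local exponential form of the usual notion of a robustly stable estimator \cite{SW,KM,MKZ}. If \eqref{sys} is replaced by $z_t=Az$, Duhamel's formula shows that the linearized observer with kernels \eqref{kern} estimates $\Pi_Kz$ from $\Pi_Ku$ at every rate $d<b$.

We shall use a standard necessary condition, which goes back to \cite{SW}. The record $y=0$ is produced by the rest state with $\eta=0$. It is also produced by any small solution $z$ with $\eta=-\cO z$, and this error stays small by lemma~\ref{lem-small} below. Apply \eqref{rate} to both. If an estimator of rate $d$ exists, then, after adjusting $m,\eps_0,C$,
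\begin{equation}\label{nec}
\|Qz(T)\|\le C\Big(e^{-dT}+\sup_{0\le t\le T}e^{-d(T-t)}\|\cO z(t)\|\Big)
\end{equation}
for all $T>0$ and all solutions with $\|z(0)\|_m\le\eps_0$.

\section{Theoretical study of the $n$-dimensional nonlinear system}\label{sec-theory}

\subsection{Small solutions}

We take for granted the classical local theory \cite{MN,Kaw}: for $m\ge m_0$, data in $H^m$ with positive density give a unique local solution, continuous in $H^m$, which can be continued as long as its $H^m$ norm stays small. The feedback in \eqref{obs} is a smooth term of lower order and does not affect this.

\begin{lemma}\label{lem-small}
There is $\delta_0>0$ such that the following holds for every $m\ge m_0$.

(a) If $z(0)$ is small enough in $\cH^m$, the solution of \eqref{sys} is global and
\[
\|z(t)-z_*\|_m\le Ce^{-\delta_0t}\|z(0)\|_m,\qquad z_*=(0,u_*),\quad u_*=\int(1+r)u\,dx .
\]

(b) For admissible kernels there is $\delta\in(0,\delta_0)$, independent of $m$, such that if $\hat z(0)\in\cH^m$ and $\sup\|\eta\|_0$ are also small enough, the solution of \eqref{obs} is global and
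\[
\|\hat z(t)-z_*\|_m\le Ce^{-\delta t}\big(\|z(0)\|_m+\|\hat z(0)\|_m\big)+C\sup_{s\le t}e^{-\delta(t-s)}\|\eta(s)\|_0 .
\]
\end{lemma}

\begin{proof}
Let $\langle u\rangle$ be the mean of $u$. Following \cite{MN}, put
\[
\mathcal E=|\langle u\rangle|^2+\sum_{\xi\ne0}|\xi|^{2m}\Big(c^2|r_\xi|^2+|u_\xi|^2+\alpha_0\frac{\re(ir_\xi\,\xi\cdot\overline{u_\xi})}{|\xi|^2}\Big).
\]
Along $z_t=Az$, the derivative of $c^2|r_\xi|^2+|u_\xi|^2$ is at most $-2\mu\rho_0^{-1}|\xi|^2|u_\xi|^2$. The derivative of the fraction is at most $-c^2|r_\xi|^2+|u_\xi|^2+\nu|\xi||r_\xi||u_\xi|$. So for small $\alpha_0$, the form $\mathcal E$ is equivalent to $\|z\|_m^2$, and $\mathcal E'\le-c_0(\|\nabla^mr\|_0^2+\|\nabla^{m+1}u\|_0^2)$. The constants $\alpha_0,c_0>0$ do not depend on $m$.

The term $N(z)$ adds at most $C\|z\|_m(\|r\|_m^2+\|u\|_{m+1}^2)$ to $\mathcal E'$. For $\int\nabla^m\nabla\cdot(ru)\cdot\nabla^mr$, this follows from Leibniz' rule and one integration by parts. For the other contributions it follows from $\|N(z)\|_{m-1}\le C\|z\|_m(\|r\|_m+\|u\|_{m+1})$. Thus small solutions of $z_t=Az+N(z)+f$, with $f\in\cH^m$, satisfy
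\begin{equation}\label{energy}
\mathcal E'+4\delta_0\mathcal E\le C|\langle u\rangle|^2+C\|f\|_m^2,
\end{equation}
with $\delta_0$ independent of $m$.

The momentum $u_*$ is conserved by \eqref{sys}. Subtracting $z_*$ from $z$ and $\hat z$ only replaces $A$ by $A-u_*\cdot\nabla$. This does not change \eqref{energy}, because $\mathcal E$ is translation invariant. After the subtraction $\langle u\rangle=-\langle ru\rangle=O(\mathcal E)$, and (a) follows.

For (b), let $X=\|\hat z-z_*\|_m$, $X_0=\|\hat z-z_*\|_0$ and $g=\|u-u_*\|_0+\|\eta\|_0$. Suppose that $\|e^{tB}\|\le Ce^{-bt}$ on $\cH^0$. As long as $X+|u_*|\le\eps$, with $\eps$ small, Duhamel's formula gives
\[
X_0(t)\le Ce^{-bt}X(0)+C\int_0^te^{-b(t-s)}(\eps X+g)\,ds .
\]
The feedback has $H^m$ norm at most $C(X_0+g)$. Combining this with \eqref{energy}, we get for $\delta<\min\{b,\delta_0\}$
\[
\sup_{s\le t}e^{\delta s}X\le C\Big(X(0)+\sup_{s\le t}e^{\delta s}g+\eps\sup_{s\le t}e^{\delta s}X\Big).
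\]
We absorb the last term, and conclude by (a) and a continuity argument.
\end{proof}

\subsection{From approximate to exact solutions}

Our examples have to decay faster than the slowest modes of the fluid, so these modes must not be excited by accident. The next lemma adjusts the initial data for this purpose. It applies to two equations of the form
\begin{equation}\label{gen}
z_t=Mz+F(z).
\end{equation}
The first is \eqref{sys}. The second is \eqref{obs} with $\Omega=\T^n$, admissible kernels and $y=0$, for which $M=B$ and $F(z)=N(z)-S(z)Gu$. In both cases $F$ is analytic and satisfies \eqref{lip}, $e^{tM}$ is uniformly bounded, and $M$ is a Fourier multiplier equal to $A$ at high frequency.

Call $a>0$ \emph{regular} if $a\ne\omega_0$ and no eigenvalue of $M$ has real part $-a$. The only finite accumulation point of these real parts is $-\omega_0$. So regular numbers are dense, and for each of them the spectrum stays at a positive distance from the line $\re s=-a$. Let $P$ be the spectral projection on $\re s>-a$. For functions on $[0,T]$ we define
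\[
\|f\|_{m,a}=\sup_{0\le t\le T}e^{at}\|f(t)\|_m,
\]
and the Lyapunov-Perron integral
\[
\cT f(t)=\int_0^te^{(t-s)M}(I-P)f(s)\,ds-\int_t^Te^{(t-s)M}Pf(s)\,ds .
\]
Then $(\partial_t-M)\cT f=f$. By section~\ref{sub-waves}, $\|\cT f\|_{m,a}\le C\|f\|_{m,a}$ with $C$ independent of $T$. The operator $\cT$ preserves real functions and creates no new frequencies.

\begin{lemma}\label{lem-shadow}
Given $m\ge m_0$ and $\beta,d>0$, there is $m'\ge m$ such that, for every regular $a$, there are $C,T_0$ with the following property. Let $T\ge T_0$, and let $\bar z$ be a smooth real function on $[0,T]\times\T^n$ whose first component has zero mean. Put $\cR=\bar z_t-M\bar z-F(\bar z)$, and assume that
\[
\sup_{t\le T}\|\bar z(t)\|_{m'}\le e^{-\beta T},\qquad \|\cR\|_{m',a}\le e^{-\beta T}.
\]
Then \eqref{gen} has a solution $z$ with values in $\cH^m$ such that
\[
\|z(t)-\bar z(t)\|_m\le Ce^{-at}\|\cR\|_{m',a}+e^{-dT},\qquad 0\le t\le T.
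\]
In particular $\|z(0)\|_m\to0$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Choose an integer $J>d/\beta$, and set $m'=m+4J$ and $\eps=e^{-\beta T}$. Define
\[
\zeta^0=0,\qquad \zeta^{j+1}=\cT\big(F(\bar z+\zeta^j)-F(\bar z)-\cR\big).
\]
By \eqref{lip} and induction, $\|\zeta^{j+1}-\zeta^j\|_{m'-2j,a}\le C\eps^j\|\cR\|_{m',a}$ for $0\le j<J$. So $\tilde z=\bar z+\zeta^J$ satisfies $\|\tilde z-\bar z\|_{m+2J,a}\le C\|\cR\|_{m',a}$. Its residual in \eqref{gen} is $F(\bar z+\zeta^{J-1})-F(\bar z+\zeta^J)$, which is $O(\eps^{J+1})$ in $H^{m+2J}$.

Let $z$ solve \eqref{gen} with $z(0)=\tilde z(0)$, and let $D_l=\sup_{t\le T}\|z-\tilde z\|_l$. Lemma~\ref{lem-small} gives $\|z(t)\|_{m+2J}\le C\eps$, and hence $D_{m+2J}\le C\eps$. Duhamel's formula and \eqref{lip} give
\[
D_l\le CT(\eps D_{l+2}+\eps^{J+1}),\qquad m\le l\le m+2J-2 .
\]
Therefore $D_m\le CT^J\eps^{J+1}$, which is at most $e^{-dT}$ for large $T$.
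\end{proof}

\subsection{Interaction of two slow waves}

When $u$ is a gradient, the quadratic part of $N$ is
\[
N_2(z)=\Big(-\nabla\cdot(ru),\ -\tfrac12\nabla|u|^2-\tfrac12(\gamma-2)c^2\nabla r^2-r\cL u\Big).
\]
Let $\xi,\xi'\in\Lambda$ be large, with $\xi+\xi'=\kappa$. For the wave $W_\xi$, \eqref{slow} gives $\cL u=-i\nu s_\xi\xi\,r=i(c^2\xi+s_\xi q_\xi)r$. Hence the mixed term of $N_2(W_\xi+W_{\xi'})$ is $e^{\sigma t+i\kappa\cdot x}f$, where $\sigma=s_\xi+s_{\xi'}<-2\omega_0$ and $f=(f^r,f^u)$ is given by
\begin{equation}\label{inter}
\begin{aligned}
f^r&=\kappa\cdot(q_\xi+q_{\xi'}),\\
f^u&=-i\big[(\gamma-1)c^2\kappa-(q_\xi\cdot q_{\xi'})\kappa+s_\xi q_\xi+s_{\xi'}q_{\xi'}\big].
\end{aligned}
\end{equation}
Note that $f=0$ when $\kappa=0$.

\begin{lemma}\label{lem-inter}
Fix $\kappa\in\Lambda\setminus\{0\}$ and a unit vector $\theta$, and put $\kappa_\theta=\kappa-2(\kappa\cdot\theta)\theta$. If $\xi=R\theta+O(1)$ and $R\to\infty$, then, up to errors $O(R^{-3})$,
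\[
\sigma=-2\omega_0-\frac{2\omega_0^2}{\nu R^2},\qquad
f^r=-\frac{\omega_0\,\kappa\cdot\kappa_\theta}{R^2},\qquad
f^u=-i\Big[(\gamma-1)c^2\kappa+\frac{\omega_0^2(\kappa+\kappa_\theta)}{R^2}\Big].
\]
\end{lemma}

\begin{proof}
The function $g(\xi)=\xi/|\xi|^2$ is odd. By Taylor's formula,
\[
g(\xi)+g(\xi')=g(\xi)-g(\xi-\kappa)=R^{-2}\kappa_\theta+O(R^{-3}),
\]
and $g(\xi)\cdot g(\xi')=-R^{-2}+O(R^{-3})$. By \eqref{slow} we have $q_\xi=-\omega_0g(\xi)+O(R^{-3})$ and $s_\xi q_\xi=\omega_0^2g(\xi)+O(R^{-3})$, and likewise for $\xi'$. Inserting this in \eqref{inter} gives $f$. The formula for $\sigma$ follows from \eqref{slow}.
\end{proof}

To this order, $f^r$ changes sign when $\theta$ turns from perpendicular to parallel to $\kappa$, while $\sigma$ does not change. This is what we now exploit.

\subsection{Main result}

We call $\cO$ \emph{smoothing} if it is bounded on $H^{-l}$ for every $l$.

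\begin{theorem}\label{thm-main}
Let $n\ge2$, let $\kappa\in\Lambda\setminus\{0\}$, and let $\cO$ be smoothing.

(i) If $\cO(\cos(\kappa\cdot x),0)=0$, in particular if $\cO z$ depends only on the velocity, then no estimator of $r_\kappa$ from $\cO z$ has a rate $d>2\omega_0$.

(ii) If $\cO(0,\kappa\sin(\kappa\cdot x))=0$, in particular if $\cO z$ depends only on the density, then no estimator of $\kappa\cdot u_\kappa$ from $\cO z$ has a rate $d>2\omega_0$.
\end{theorem}

For the linearized system, \cite[sections 3.4 and 3.5]{AAR} obtains every rate for these two quantities, from finitely many modes of the velocity and of the density respectively. So neither result survives the nonlinearity, whatever the design of the observer.

\begin{proof}
Let $\psi=(1,0)$ in case (i) and $\psi=(0,i\kappa)$ in case (ii), and let $\Psi=2\re(\psi e^{i\kappa\cdot x})$. Then $\cO\Psi=0$ and $Q\Psi\ne0$. In both cases
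\[
(-2\omega_0-A_\kappa)\psi=(p_1,\ ip_2\kappa)\qquad\text{with real }p_1,p_2 .
\]
Suppose that \eqref{nec} holds with some $m$ and some $d>2\omega_0$.

\emph{Step 1: parameters.} Put $\beta=(d-2\omega_0)/8$, take $m'$ from lemma~\ref{lem-shadow}, and put $\alpha=\beta/(3m'+15)$. Choose a regular $a$ with $2\omega_0-\alpha/2<a<2\omega_0$. For $T\to\infty$ let
\[
\eps=e^{-2\beta T},\qquad R=e^{\alpha T},\qquad \ell=\eps R^{m'+4},\qquad X=\eps^2R^{-2}e^{-2\omega_0T}.
\]
These choices give
\begin{equation}\label{sizes}
\ell=o(e^{-\beta T}),\qquad \ell^3\le\eps^2R^{-3},\qquad T\eps^2R^{-3}e^{-aT}=o(X),\qquad e^{-dT}=o(X).
\end{equation}

\emph{Step 2: two pairs of waves.} Take unit vectors $\theta_1\perp\kappa$ and $\theta_2\parallel\kappa$. Let $\xi_j$ be a point of $\Lambda$ nearest to $R\theta_j$, and let $\sigma_j,f_j$ belong to the pair $(\xi_j,\kappa-\xi_j)$. Since $\kappa_{\theta_1}=\kappa$ and $\kappa_{\theta_2}=-\kappa$, lemma~\ref{lem-inter} gives, for $b_2=-b_1+b_3R^{-2}$,
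\[
b_1f_1+b_2f_2=R^{-2}\Big(-2\omega_0|\kappa|^2b_1,\ -i\big[2\omega_0^2b_1+(\gamma-1)c^2b_3\big]\kappa\Big)+O(R^{-3}).
\]
As $\gamma>1$, we can fix real $b_1,b_3$, independent of $T$, so that the vector in parentheses is $(p_1,ip_2\kappa)$. We also have $\sigma_j<-2\omega_0$, $\sigma_j+2\omega_0=O(R^{-2})$ and $\sigma_1-\sigma_2=O(R^{-3})$. Hence, for $0\le t\le T$,
\begin{equation}\label{match}
\sum_{j=1,2}b_je^{\sigma_jt}f_j=e^{-2\omega_0t}\Big[R^{-2}(-2\omega_0-A_\kappa)\psi+O(TR^{-3})\Big].
\end{equation}
Consider the solution of the linearized system
\[
z^1=2\eps\re\sum_{j=1,2}\big(b_jW_{\xi_j}+W_{\kappa-\xi_j}\big).
\]
A sum of two of its eight frequencies is $0$, or $\pm\kappa$, or has length at least $\sqrt2R-O(1)$. The terms of frequency $0$ in $N_2(z^1)$ vanish by \eqref{inter}. Therefore
\begin{equation}\label{split}
N_2(z^1)=2\eps^2\re\Big(e^{i\kappa\cdot x}\sum_jb_je^{\sigma_jt}f_j\Big)+\Gamma,
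\end{equation}
where all frequencies of $\Gamma$ have length at least $R$.

\emph{Step 3: the solution.} Put
\[
\bar z=z^1+z^2,\qquad z^2=\eps^2R^{-2}e^{-2\omega_0t}\Psi+\cT\Gamma .
\]
We have $\|z^1(t)\|_{m'+4}\le C\ell e^{-\omega_0t}$, and so $\|z^2\|_{m'+2,a}\le C\ell^2$. It follows that both $N(\bar z)-N(z^1)$ and $N(z^1)-N_2(z^1)$ are $O(\ell^3)$ in the norm $\|\cdot\|_{m',a}$. By \eqref{match} and \eqref{split}, the function $(\partial_t-A)z^2-N_2(z^1)$ has only the frequencies $\pm\kappa$, and its size is $O(T\eps^2R^{-3}e^{-2\omega_0t})$. By \eqref{sizes}, the residual of $\bar z$ thus satisfies $\|\cR\|_{m',a}\le CT\eps^2R^{-3}$.

Lemma~\ref{lem-shadow} applies for large $T$. Since $a<d$, it gives a solution $z$ of \eqref{sys} with $\|z(0)\|_m\to0$ and
\begin{equation}\label{close}
\sup_{t\le T}e^{-d(T-t)}\|z(t)-\bar z(t)\|_m\le CT\eps^2R^{-3}e^{-aT}+e^{-dT}=o(X).
\end{equation}

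\emph{Step 4: conclusion.} The function $z^1+\cT\Gamma$ is bounded in $L^2$, and its frequencies have length at least $R/2$. Since $\cO\Psi=0$, we get $\|\cO\bar z(t)\|\le C_lR^{-l}$ for every $l$. For $l>d/\alpha$ this is $o(X)$. With \eqref{sizes} and \eqref{close}, the right-hand side of \eqref{nec} is therefore $o(X)$. But $Q\bar z(T)=XQ\Psi$, so the left-hand side is $X|Q\Psi|+o(X)$. This is a contradiction.
\end{proof}

\subsection{Convolution observers with exact data}

For the observers \eqref{obs}, the same limit appears without measurement errors and in every dimension. It is enough to observe the rest state, as is done in \cite[section 5.5]{AAR}. The error is then $\hat z$ itself.

\begin{theorem}\label{thm-exact}
Let $n\ge1$, $\Omega=\T^n$ and $\kappa\in\Lambda\setminus\{0\}$, and let the kernels be admissible. Suppose that there are $m\ge m_0$ and $C>0$ such that every solution of \eqref{obs} with $y=0$ and $\hat z(0)$ small enough in $\cH^m$ satisfies $|\hat z_\kappa(t)|\le Ce^{-dt}$ for all $t\ge0$. Then $d\le2\omega_0$.
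\end{theorem}

\begin{proof}
Assume that $d>2\omega_0$, and choose the parameters as in step 1 above, now with $M=B$. We use only the parallel pair, $z^1=2\eps\re(W_{\xi_2}+W_{\kappa-\xi_2})$. For large $T$, the operator $G$ vanishes at these frequencies. So $z^1_t=Bz^1$ and $F(z^1)=N(z^1)$.

Put $\bar z=z^1+\cT N_2(z^1)$. As in step 3, $\|\cR\|_{m',a}\le C\ell^3$, and lemma~\ref{lem-shadow} gives a small solution $\hat z$ which satisfies \eqref{close}. By the hypothesis and \eqref{sizes}, $\bar z_\kappa=o(X)$ uniformly on $[T-1,T]$. On the other hand,
\[
\bar z_\kappa'-B_\kappa\bar z_\kappa=\eps^2e^{\sigma_2t}f_2 .
\]
Integration over $[T-1,T]$ yields $\eps^2e^{\sigma_2T}|f_2|=o(X)$. This is false, because $\sigma_2T=-2\omega_0T+o(1)$ and $|f_2|\to(\gamma-1)c^2|\kappa|$.
\end{proof}

\subsection{Sharpness of the limit}

\begin{theorem}\label{thm-attain}
Let $n\ge1$, $\Omega=\T^n$, $0<d<2\omega_0$ and $K_0>0$. Take the kernels \eqref{kern} with $b=2\omega_0$ and $K$ large enough. Then there are $m,\eps_0,C$ such that the nonlinear observer \eqref{obs} satisfies
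\[
\|\Pi_{K_0}(\hat z-z)(t)\|_0\le C\Big(e^{-dt}+\sup_{s\le t}e^{-d(t-s)}\|\eta(s)\|_0\Big)
\]
whenever $z(0)$ and $\hat z(0)$ have norm at most $\eps_0$ in $\cH^m$ and $\sup\|\eta\|_0\le\eps_0$. In particular, with $\hat z(0)=0$, it is an estimator of $\Pi_{K_0}z$ from $\Pi_Ku$ of rate $d$.
\end{theorem}

The modes between $K_0$ and $K$ serve as a buffer. The uncorrected part of the error can reach the modes below $K_0$ through a product with another fine oscillation, or else only through many products with decaying large-scale modes.

\begin{proof}
The system, the observer and the estimate are invariant under Galilean changes of frame, so we may assume that $z_*=0$. Put $\omega=d/2<\omega_0$. For large $K$, \eqref{high} gives $\|e^{tB}\|\le Ce^{-\omega_0t}$ on every $\cH^l$. Also, $e^{tB}\Pi_K$ decays at every rate below $2\omega_0$. Define $w(t)>0$ by
\[
w(t)^d=\max\Big\{e^{-dt},\ \sup_{s\le t}e^{-d(t-s)}\|\eta(s)\|_0\Big\}.
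\]
For $\eps_0\le1$ we have $e^{-t}\le w\le1$, $\|\eta\|_0\le w^d$, and $w(s)\le e^{t-s}w(t)$ for $s\le t$. Hence
\begin{equation}\label{conv}
e^{-p't}+\int_0^te^{-p'(t-s)}w(s)^p\,ds\le Cw(t)^p\qquad\text{if }0\le p<p' .
\end{equation}
We write $f=O(w^p)$ if for every $l$ there are $m,\eps_0,C$ such that $\|f(t)\|_l\le Cw(t)^p$ for all data as in the theorem. This notation is not affected by the loss of finitely many derivatives. By lemma~\ref{lem-small}, $z=O(w^{\delta_0})$ and $\hat z=O(w^\delta)$ for some $0<\delta<\min\{\delta_0,d\}$. Fix an integer $J\ge2$ with $J\delta_0\ge\omega$.

\emph{Step 1: the whole error.} The error $h=\hat z-z=(h^r,h^u)$ satisfies
\begin{equation}\label{err}
h_t=Bh+N(\hat z)-N(z)-S(\hat z)G(\one h^u)+(I+S(\hat z))G\eta .
\end{equation}
If $h=O(w^p)$, the terms after $Bh$ are $O(w^{\min\{p+\delta,d\}})$. By Duhamel's formula and \eqref{conv}, $h=O(w^{\min\{p+\delta,\omega\}})$. Starting from $p=0$, we reach $h=O(w^\omega)$ in finitely many steps.

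\emph{Step 2: the fine scales of the true solution.} We claim that $(I-\Pi_{K_1})z=O(w^\omega)$ for some $K_1$ independent of the kernels. Let $K'$ be large enough for \eqref{high}. Suppose that $(I-\Pi_{K'})z=O(w^p)$, which is true for $p=0$. By \eqref{lip} and Taylor's formula,
\[
N(z)=\sum_{j=2}^JN_j(\Pi_{K'}z)+O(w^{\min\{p+\delta_0,\omega\}}).
\]
The frequencies of the sum have length at most $JK'$. So \eqref{high} and \eqref{conv} give $(I-\Pi_{JK'})z=O(w^{\min\{p+\delta_0,\omega\}})$. The claim follows after $J$ such steps.

\emph{Step 3: the low modes of the error.} Let $z'=\Pi_{K_1}z$. By steps 1 and 2, and since $2\omega=d$, equation \eqref{err} becomes
\[
h_t=Bh+DN(z')h-S(z')Gh^u+O(w^d).
\]
We replace $DN(z')$ and $S(z')$ by their Taylor polynomials of degree $J$ in $z'$, at the cost of another $O(w^d)$. This gives $h_t=Bh+V(t)h+O(w^d)$. Here $V$ is a finite sum of Fourier multipliers of order at most two, each followed by multiplication by a trigonometric polynomial. These polynomials are $O(w^{\delta_0})$, and their frequencies have length at most $K_2=JK_1$. Consequently
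\[
\Pi_{K'-K_2}Vh=\Pi_{K'-K_2}V\,\Pi_{K'}h .
\]
If $K_2\le K'\le K$ and $\Pi_{K'}h=O(w^p)$, then the decay of $e^{tB}\Pi_K$ and \eqref{conv} give $\Pi_{K'-K_2}h=O(w^{\min\{p+\delta_0,d\}})$. We start from $K'=K$ and $p=\omega$. After $J$ steps, $\Pi_{K-JK_2}h=O(w^d)$. Since $J$ and $K_2$ do not depend on $K$, it suffices to take $K\ge K_0+JK_2$.
\end{proof}

\section{Additional study: dimension one and subdomains}\label{sec-add}

\subsection{General estimators in one dimension}

In one dimension there is only one direction of oscillation. We replace the second direction by many different wavelengths, whose amplitudes are found by duality.

\begin{theorem}\label{thm-1d}
Let $n=1$, and let $\kappa\in\Lambda$ satisfy $\nu\kappa^2\ge27\omega_0/4$. For every $K$, no estimator of $r_\kappa$ from $\Pi_Ku$ has a rate $d>2\omega_0$.
\end{theorem}

\begin{proof}
Suppose that \eqref{nec} holds with $d=2\omega_0+8\beta$, $\beta>0$. We may assume that $K\ge|\kappa|$.

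\emph{Step 1: a rational parametrization.} For a pair $\xi+\xi'=\kappa$ with $\xi$ large, define $\zeta$ by $q_\xi+q_{\xi'}=-\nu\kappa\zeta$. By \eqref{slow}, $\nu\xi=-q_\xi-c^2/q_\xi$. Adding the same identity for $\xi'$, we find that $\zeta\ne0$ and $q_\xi q_{\xi'}=c^2\zeta/(1-\zeta)$. Also $\zeta\to0$ as $\xi\to\infty$. From \eqref{slow} and \eqref{inter},
\[
\sigma=-2\omega_0+\frac{2\omega_0\zeta}{1-\zeta}-\nu\kappa^2\zeta^2,\qquad f^r=-\nu\kappa^2\zeta .
\]
Moreover $f^u$ is a symmetric polynomial in $q_\xi,q_{\xi'}$ with a nonzero constant term. So $\Theta=f^u/f^r$ is a rational function of $\zeta$. It has a pole at $0$, and no finite pole outside $\{0,1\}$.

\emph{Step 2: duality.} Take $\xi_j=2\pi4^j$ for $j\ge j_0$, with corresponding $\zeta_j,\sigma_j,f_j$. For large $j_0$ we have $\sigma_j>-2\omega_0-\beta$, and $v_j=(\sigma_j-A_\kappa)^{-1}f_j$ is well defined. Its first component is real and its second is imaginary. We claim that for every $\tau>0$ there is a finite real combination $V(t)=\sum b_je^{\sigma_jt}v_j$ with
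\begin{equation}\label{dual}
V^r(0)=1,\qquad \sup_{t\le0}e^{dt}|V^u(t)|\le\tau .
\end{equation}

If not, the Hahn-Banach theorem gives a linear functional $\Phi$ on continuous functions on $(-\infty,0]$, bounded for the weighted norm in \eqref{dual}, such that $\Phi(iV^u)=V^r(0)$ for all these $V$. We extend it complex linearly. Then $h(s)=i\Phi(e^{st})$ is holomorphic for $\re s>-d$, and $v_j^r=h(\sigma_j)v_j^u$. The equation $f_j=(\sigma_j-A_\kappa)v_j$ gives
\begin{equation}\label{theta}
\Theta=\frac{ic^2\kappa h(\sigma)+\sigma+\nu\kappa^2}{\sigma h(\sigma)+i\kappa}
\end{equation}
at the points $\zeta_j$, where the denominator is nonzero because $f^r_j\ne0$.

The derivative $\sigma'=2\omega_0(1-\zeta)^{-2}-2\nu\kappa^2\zeta$ is positive at $0$. By the hypothesis on $\kappa$ it is nonpositive at $1/3$. Let $\zeta_*$ be its first positive zero. On $[0,\zeta_*]$ we have $\sigma\ge-2\omega_0>-d$, so the identity theorem extends \eqref{theta} to a neighbourhood of this segment. Thus, near $\zeta_*$, $\Theta$ is a meromorphic function of $\sigma$. The variable $\zeta$ is not, since $\sigma'(\zeta_*)=0$. Hence the field $\mathbb C(\sigma,\Theta)$ is strictly smaller than $\mathbb C(\zeta)$.

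The extension $\mathbb C(\zeta)/\mathbb C(\sigma)$ has prime degree $3$, so $\Theta$ must be a rational function of $\sigma$. Its pole at $\zeta=0$ then forces a pole at every solution of $\sigma(\zeta)=-2\omega_0$. These include the roots of $\nu\kappa^2\zeta(1-\zeta)=2\omega_0$, which are neither $0$ nor $1$. This contradicts step 1 and proves the claim.

\emph{Step 3: the solution.} Fix $V$ as in \eqref{dual}. Put $X=e^{-(2\omega_0+6\beta)T}$ and $\eps_j=(Xe^{-\sigma_jT})^{1/2}\le e^{-5\beta T/2}$. Summing over the finitely many indices in $V$, let
\[
z^1=2\re\sum_j\eps_j\big(b_jW_{\xi_j}+W_{\kappa-\xi_j}\big),\qquad z^{\rm low}=2X\re\big(V(t-T)e^{i\kappa x}\big).
\]
If $j_0$ is large, then $\Pi_Kz^1=0$, and the only sums of two frequencies of $z^1$ which lie in $[-K,K]$ are the sums $0,\pm\kappa$ within one pair. So $\Pi_KN_2(z^1)=(\partial_t-A)z^{\rm low}$. Choose a regular $a\in(2\omega_0-\beta,2\omega_0)$, and set
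\[
\bar z=z^1+z^{\rm low}+\cT(I-\Pi_K)N_2(z^1).
\]
Its residual is $N_2(z^1)-N(\bar z)$. As in theorem~\ref{thm-main}, this is cubic: $\|\cR\|_{m',a}\le Ce^{-15\beta T/2}$. Both $e^{-aT-15\beta T/2}$ and $e^{-dT}$ are $o(X)$. We apply \eqref{nec} to the solution given by lemma~\ref{lem-shadow}, divide by $X$, and let $T\to\infty$. The result is $1\le2C\tau$, where $C$ is the constant of \eqref{nec}. This is false for small $\tau$.
\end{proof}

\subsection{Observations over a part of the domain}

The heuristic of \cite[section 4.3]{AAR} predicts a rate for each mode which grows linearly with the gain. The next theorem shows that the rate is bounded, however small the unobserved ball, and even if the density is measured on $\Omega$ as well. Observations are measured in $L^2(\Omega)$.

\begin{theorem}\label{thm-part}
Let $n\ge1$. Let $\Omega\subset\T^n$ have positive measure, and assume that its complement contains an open ball $U$.

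(a) For $\kappa\in\Lambda\setminus\{0\}$, no estimator of $r_\kappa$ from $z|_\Omega$ has a rate $d>\max\{\omega_0,-\re s_\kappa\}$.

(b) For every $0<d<\omega_0$ there are admissible kernels for which \eqref{obs} estimates $z$ in $L^2$ from $u|_\Omega$ at rate $d$.

Both statements hold for \eqref{sys} and for the linearized system.
\end{theorem}

If $\nu|\kappa|^2\le2\omega_0$, then $-\re s_\kappa\le\omega_0$, so the supremum of the rates for $r_\kappa$ is exactly $\omega_0$. For the linearized system, (a) is sharp for every mode, because the guess $0$ has every rate below $-\re s_\kappa$.

\begin{proof}
(a) Choose $\max\{\omega_0,-\re s_\kappa\}<a<d'<d$ with $a$ regular. Let $\mathcal W$ be the complex span of the waves $W_\xi$ with $\re s_\xi>-a$. These include $W_\kappa$ and all waves of large frequency. Put $[W]=\sup_{t\le0}e^{at}\|W(t)\|_{L^2(\Omega)}$. We claim that the functional $W\mapsto r_\kappa(0)$ on $\mathcal W$ is not bounded with respect to $[\,\cdot\,]$.

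Suppose that it is. It extends to a bounded functional $\Phi$ on the continuous $L^2(\Omega)$-valued functions with $[W]<\infty$. For $\re s>-a$, define a distribution $g(s)$ on $\T^n$ by
\[
\langle g(s),\phi\rangle=\Phi\big(e^{st}(-\Delta\phi,\ s\nabla\phi)|_\Omega\big).
\]
It is holomorphic with values in $H^{-2}$, and it vanishes on $U$. The functions $g^\xi(s)=\langle g(s),e^{i\xi\cdot x}\rangle$ satisfy $g^0=0$, $g^\kappa(s_\kappa)=|\kappa|^2$, and $g^\xi(s_\xi)=|\xi|^2\Phi(W_\xi)=0$ for large $\xi$. Consider
\[
v(s)=\sum_{\xi\ne0}\frac{g^\xi(s)}{s^2+\nu|\xi|^2(s+\omega_0)}\,e^{-i\xi\cdot x}.
\]
All but finitely many terms are holomorphic in $\re s>-a$. On a compact set not containing $-\omega_0$, the denominators are bounded below by a positive multiple of $|\xi|^2$ for large $\xi$. So the tail of the series converges uniformly in $L^2$ on such a set. By the maximum principle, it also converges uniformly near $-\omega_0$. Thus $v$ is meromorphic, and its polar coefficients are trigonometric polynomials.

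We have $s^2v-\nu(s+\omega_0)\Delta v=g$, and hence
\[
s^2v=\nu(s+\omega_0)\Delta v\quad\text{in }U .
\]
If $v|_U$ were not identically zero, the right-hand side would vanish to a higher order at $s=-\omega_0$ than the left-hand side. So $v|_U=0$ for all $s$. But $v$ has a pole at $s_\kappa$. Its leading coefficient there is a nonzero trigonometric polynomial, which cannot vanish on $U$. This proves the claim.

Taking real or imaginary parts, we obtain for each $\tau>0$ a real solution $Z$ of $Z_t=AZ$ with $|r_\kappa(0)|\ge1$, $[Z]\le\tau$, and $\|Z(t)\|_l\le C_le^{-at}$ for $t\le0$ and all $l$. Put $X=e^{-d'T}$ and $\bar z(t)=XZ(t-T)$. For the linearized system, we apply \eqref{nec} to $\bar z$, divide by $X$ and let $T\to\infty$. This gives $1\le C\tau$, which is false for small $\tau$.

For \eqref{sys}, the residual $\cR=-N(\bar z)$ satisfies $\|\cR\|_{m',a}\le Ce^{-2(d'-a)T}$. So lemma~\ref{lem-shadow} applies with $\beta=(d'-a)/2$. Since $e^{-aT}\|\cR\|_{m',a}+e^{-dT}=o(X)$, we reach the same contradiction.

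(b) Fix $K$ as in \eqref{high}. For $|\xi|\le K$ take $\varphi_{u,\xi}=\chi$ and $\varphi_{\rho,\xi}=\tau\chi$, where now $4\pi^2c^2\tau=3\omega_0$ and $\chi$ is large. Set the other coefficients to zero. The modes above $K$ evolve freely under $B$, and they act as a source for the finite-dimensional system
\[
r_t=-\nabla\cdot u-\tau\chi\nabla\cdot P_\Omega u,\qquad u_t=\cL u-c^2\nabla r-\chi P_\Omega u,\qquad P_\Omega=\Pi_K\one\Pi_K .
\]
A nonzero trigonometric polynomial cannot vanish on a set of positive measure, so $P_\Omega\ge c_\Omega>0$ on the range of $\Pi_K$. The variable $\tilde r=r-\tau\nabla\cdot u$ has zero mean, and $\tilde r_t-\tau c^2\Delta\tilde r$ is a linear function of $u$ which does not involve $\chi$. Hence
\[
\tfrac12\tfrac{d}{dt}\big(\|\tilde r\|_0^2+\|u\|_0^2\big)\le-3\omega_0\|\tilde r\|_0^2+C\|\tilde r\|_0\|u\|_0+(C-\chi c_\Omega)\|u\|_0^2,
\]
with $C$ independent of $\chi$. For large $\chi$, the finite-dimensional system therefore decays at rate $2\omega_0$. A constant drift changes neither this estimate nor \eqref{high}. So $\|e^{t(B-u_*\cdot\nabla)}\|\le Ce^{-\omega_0t}$ on every $\cH^l$, uniformly in $u_*$. With Duhamel's formula, this settles the linearized case.

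In the nonlinear case, \eqref{err} holds with $B-u_*\cdot\nabla$, $z-z_*$ and $\hat z-z_*$ in place of $B$, $z$ and $\hat z$. Since now $d<\omega_0$, step 1 of the proof of theorem~\ref{thm-attain} applies with $\omega=d$. It gives $h=O(w^d)$, which is \eqref{rate}.
\end{proof}

\section{Conclusion}\label{sec-concl}

We asked how much of the arbitrary convergence rate of \cite{AAR} remains outside the linearized, fully observed setting. Near rest, with finitely many velocity modes and in the sense of definition~\ref{def-rate}, the supremum of the rates for a nonzero density mode is exactly $2\omega_0$. This holds for every such mode if $n\ge2$, and for those with $\nu\kappa^2\ge27\omega_0/4$ if $n=1$. When a ball is unobserved, the supremum is $\omega_0$ for the modes with $\nu|\kappa|^2\le2\omega_0$. In both cases convolution observers come arbitrarily close to the limit.

These limits do not conflict with the simulations in \cite{AAR}. There $\rho_0=1$, $\gamma=1.4$ and $\nu=0.05$ in the quasi-linear runs, so $\omega_0=28$, while the tabulated rates do not exceed about $11$.

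Several questions are not settled here. We do not treat the endpoint rates. For the lowest modes in dimension one, we have proved the limit $2\omega_0$ only for convolution observers. Our lower bounds are worst-case statements over a ball of initial data, and for general estimators they use the requirement that measurement errors be forgotten at the same rate. Finally, point sensors and cell averages are not smoothing, so theorem~\ref{thm-main} does not apply to them.

\end{document}
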